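# Exact Neural Network Controllers From Genuinely Soft Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network (NN) controller with ReLU activations and an argmax output can be converted exactly into a soft decision tree (SDT). However, the known conversion thresholds every gate, whereas SDTs are normally evaluated through their path probabilities. We ask whether exactness survives this evaluation. When the tree follows its most probable leaf, it does, at every state, and the size of the tree is linear in the number of actions. When the tree averages its leaves, exactness can fail, but it is restored by giving each action several output labels. For a $d$-dimensional state, $2^d$ labels per action reproduce any controller outside a null set, regardless of its width, depth, and number of actions, with a tree of polynomial size for fixed $d$. Conversely, a controller with $O(d^2)$ neurons requires $2^{d-1}$ labels per action in every classifier with analytic scores. This lower bound is exact for axis-parallel policies in all dimensions and for all controllers on bounded planar state spaces.

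## I. Introduction

Decision trees are attractive surrogates for NN controllers because they are easier to inspect and verify. Chang, Dahlin, Jain, and Nuzzo [1] showed that the substitution can be lossless: every ReLU controller with an argmax output has an equivalent SDT. Their tree compares each sigmoid gate with $1/2$ and follows a single path, so the sigmoids have no effect on the policy.

The standard ways of evaluating an SDT do use the sigmoids. One either selects the leaf with the greatest path probability, which need not be the leaf reached by thresholding, or averages all the leaves by their path probabilities [2]. Sharpening the gates of the tree in [1] makes both rules approximate the NN policy. But the scores remain analytic, while the decision regions of the NN are polyhedral. This leads to our question: *can a tree that uses its path probabilities enact the policy of a ReLU controller exactly?*

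Consider a controller with $d$ inputs, $k$ actions, and $R$ activation regions. We prove the following.

- For the most probable leaf, an SDT with $3kR$ leaves agrees with the controller at every state (Theorem IV.1). The analysis of thresholded trees in [1] gives $2^{k-1}R$ leaves.
- For averaging, a two-action policy can be reproduced only if it is a parity of half-spaces (Theorem V.1). If each action may be split into $2^d$ output labels, however, every controller is reproduced outside a null set by an explicit SDT with $(kR)^{2^{O(d)}}$ leaves (Theorems IV.2 and IV.3).
- In general, $2^{d-1}$ labels per action are necessary, even for arbitrary analytic scores (Theorem V.2). The null set cannot be removed with a number of labels that depends only on $d$ (Theorem V.3).
- The worst case is exactly $2^{d-1}$ for axis-parallel policies and for bounded planar state spaces (Theorems VI.1 and VI.2). In the remaining cases, our bounds differ by a factor of two.

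## II. Related Work

*Soft trees* descend from hierarchical mixtures of experts [3], [4] and serve as targets for distillation [2]. Their expressiveness has been studied through approximation [5]. Recent work passes between soft and hard trees by lowering a temperature [6] or by smoothing the splits [7], which again gives approximations. Exact *transformations* between networks and trees [1], [8], [9] use hard routing. We know of no earlier exact representation of general ReLU policies under either probabilistic rule.

The closest mathematical results come from *real algebraic geometry*. The work of Bröcker and Scheiderer bounds the number of polynomials needed to describe a semialgebraic set in terms of the dimension alone [10], and $d$ polynomial inequalities describe any $d$-dimensional polyhedron [11]. Those descriptions combine polynomials by Boolean operations. Here a single argmax must do the combining, and the scores must come from a sigmoid tree. Theorem V.1 adapts the classical distinction between odd and even walls in polynomial separation [12], and the infinitesimal orthants in Theorem V.2 are instances of the fans in [10].

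We also use the difference-of-convex form of a ReLU network [13], [14], cylindrical decomposition [15], Ben-Or's interpolation trick (see [16]), and iterated tent maps [17].

## III. Preliminaries

We write $\sigma(u)=1/(1+e^{-u})$ and denote the standard basis of $\mathbb R^k$ by $e_1,\dots,e_k$. A *chamber* of a finite set of hyperplanes is a connected component of the complement of their union. Affine functions may be constant.

### A. Neural Networks

A controller $\mathcal N$ is a feedforward ReLU network with input $x\in\mathbb R^d$, hidden widths $N^2,\dots,N^{L-1}$, and outputs $y_1,\dots,y_k$, where $k\ge2$. Its policy $f_{\mathcal N}(x)$ is the least index maximizing $y_a(x)$.

The state space is covered by $R$ full-dimensional polyhedra, the *activation regions*, on each of which every hidden pre-activation is affine and does not change sign. Counting chambers layer by layer, as in [1], gives
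$$R\le\prod_{l=2}^{L-1}\sum_{j=0}^d\binom{N^l}{j}.$$

### B. Soft Decision Trees

An SDT is a binary tree in which each inner node carries an affine function $h$. The node takes its right branch with probability $\sigma(h(x))$ and its left branch with probability $\sigma(-h(x))$. The product of these probabilities along the path to a leaf $v$ is denoted by $\mu_v(x)$. Each leaf carries a distribution $Q^v$ on a finite set $\Lambda$ of *labels*, and each label stands for one action.

**Definition 1** *(Readouts).* The *leaf readout* selects a leaf maximizing $\mu_v(x)$ and returns the action of its most probable label. The *averaged readout* returns the action of a label maximizing
$$P_\lambda(x)=\sum_v\mu_v(x)Q^v_\lambda .$$
Ties are resolved by a rule that depends only on the set of maximizers.

The usual averaged readout has one label per action. If every leaf has its own label, the averaged readout becomes the leaf readout. The number of labels per action therefore interpolates between the two rules of [2].

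**Definition 2** *(Reproduction).* Scores $(p_\lambda)_{\lambda\in\Lambda}$ *reproduce* $f_{\mathcal N}$ on $X$ if the selected maximizer has action $f_{\mathcal N}(x)$ for all $x\in X$ outside a set of Lebesgue measure zero. An SDT reproduces $f_{\mathcal N}$ if its scores $P_\lambda$ do. By default, $X=\mathbb R^d$.

## IV. Transformation to a Soft Decision Tree

A single corner shows both the difficulty and the remedy.

**Example 1.** Let $y_1=0$ and $y_2=\max(-x_1,0)+\max(-x_2,0)$, so that action 1 is taken on the nonnegative quadrant. With one label per action, $P_1-P_2$ must change sign across the positive $x_1$-axis. Being analytic, it then changes sign across almost all of the negative $x_1$-axis, where the policy is constant. With two labels for action 2, the scores $1/2$, $\sigma(-x_1)$, and $\sigma(-x_2)$ give the correct policy.

### A. Transformation for the Leaf Readout

**Lemma 1.** There are affine functions $\ell_{a,j}$, for $a\le k$ and $j\le R$, with two properties at every $x$. First, $\max_{a,j}\ell_{a,j}(x)\ge0$. Second, $a$ maximizes $y_a(x)$ if and only if some pair $(a,j)$ attains this maximum.

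*Proof.* Let $\mathcal C$ be the cone of convex functions that are affine on every activation region. The vector space $\mathcal C-\mathcal C$ contains all affine functions. Suppose a hidden pre-activation equals $G-H$ with $G,H\in\mathcal C$. It does not change sign on any region, so $\max(G,H)\in\mathcal C$, and its ReLU is $\max(G,H)-H$.

By induction on the layers, $y_a=G_a-H_a$ with $G_a,H_a\in\mathcal C$. Hence $y_a+\sum_bH_b$ belongs to $\mathcal C$ and is the maximum of its $R$ affine pieces $\ell_{a,j}$. This gives the second property. Subtracting $\ell_{1,1}$ from all the pieces gives the first. ∎

In particular, $f_{\mathcal N}$ is constant on each chamber of a set $\mathcal H$ of at most $\binom{kR}{2}$ hyperplanes.

**Theorem IV.1.** There is an SDT with $3kR$ leaves and depth at most $\lceil\log_2 kR\rceil+2$ whose leaf readout equals $f_{\mathcal N}(x)$ for every $x\in\mathbb R^d$.

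*Proof.* Use a balanced tree of constant gates to send probability $1/(kR)$ to one node for each pair $(a,j)$. Give this node the function $\ell_{a,j}$. Its right child is a leaf with action $a$. Its left child divides its probability equally between two leaves with arbitrary actions.

Each of the latter leaves has probability less than $1/(2kR)$. The right leaves have probabilities $\sigma(\ell_{a,j}(x))/(kR)$, and the largest of these is at least $1/(2kR)$ by Lemma 1. Since $\sigma$ is increasing, the actions of the most probable leaves are exactly the maximizers of $y_a(x)$. Resolve ties in favor of the least action. ∎

### B. From Scores to Trees

For the averaged readout, we first design scores and then compile them into a tree. A *term* is a constant times a product of factors $\sinh h$ or $\sigma(h)$, with each $h$ affine.

**Lemma 2.** Let the scores $p_\lambda$ be sums of terms, with $T\ge1$ terms in total and at most $D\ge1$ factors per term. There is an SDT with $O(T^2D^3)$ leaves such that $(P_\lambda(x))$ and $(p_\lambda(x))$ have the same maximizers at every $x$.

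*Proof.* The product $\prod_i\sinh h_i$ within a term is the value at $c=-1$ of $\prod_i\frac12(e^{h_i}+ce^{-h_i})$. This is a polynomial in $c$ of degree at most $D$. By Lagrange interpolation, its value at $-1$ is a fixed linear combination of its values at $1,\dots,D+1$. For $c>0$,
$$e^h+ce^{-h}=\frac{\sigma(h)}{\sigma(-h)\,\sigma(2h-\ln c)} .$$
The scores are therefore linear combinations of $J=T(D+1)$ fractions, each with at most $D$ sigmoids in its numerator and $2D$ in its denominator. Let $\omega(x)>0$ be the product of all the denominators. Then
$$\omega p_\lambda=\sum_{j=1}^J\gamma_{j,\lambda}\Pi_j ,$$
where each $\Pi_j$ is a product of at most $2DJ$ sigmoids.

Use constant gates to send probability $1/J$ to each of $J$ paths. The gates on path $j$ are the factors of $\Pi_j$. Each left exit is a leaf with the uniform distribution. The path ends in a leaf with
$$Q_\lambda=|\Lambda|^{-1}+\varepsilon(\gamma_{j,\lambda}-\bar\gamma_j),$$
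where a bar denotes the mean over labels. These are distributions for small $\varepsilon>0$, and
$$P_\lambda=|\Lambda|^{-1}+\frac{\varepsilon\omega}{J}(p_\lambda-\bar p).$$
The tree has at most $J(2DJ+1)$ leaves. ∎

The next lemma allows us to condition on the signs of $r$ auxiliary *tests*, at the cost of $2^r$ labels per action. Given numbers $g_1,\dots,g_r$ and $q_{s,a}$, for $s\in\{\pm1\}^r$ and $a\le k$, define
$$p^{(r)}_{s,a}=q_{s,a},\qquad p^{(i-1)}_{s,a}=s_ig_i\Big(p^{(i)}_{s,a}+1+\sum_{s',a'}\big(p^{(i)}_{s',a'}\big)^2\Big).\tag{1}$$

**Lemma 3.** Suppose every $g_i$ is nonzero, with sign $s_i^*$, and $a^*$ is the unique maximizer of $q_{s^*,a}$. Then $(s^*,a^*)$ is the unique maximizer of $p^{(0)}_{s,a}$.

*Proof.* We show by downward induction that $(s^*,a^*)$ uniquely maximizes $p^{(i)}$ among the labels whose first $i$ signs agree with $s^*$. For $i=r$, this is the hypothesis. The parenthesis in (1) is positive. Labels with $s_i\ne s_i^*$ thus receive negative values, while the others receive positive values and keep their order. ∎

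### C. Transformation for the Averaged Readout

We construct $d$ tests whose signs make the chamber of a state identifiable by a comparison of weights.

*Step 1 (Decompose the state space).* Each hyperplane has a unique equation $x_i=\phi(x_1,\dots,x_{i-1})$, where $x_i$ is the last variable that occurs in it. To *file* the hyperplane is to put $\phi$ in a set $\Phi_i$. File all of $\mathcal H$ and the coordinate hyperplanes. Then, for $i=d,\dots,1$, form the set of *anchors*
$$\Psi_i=\{(\phi+\phi')/2:\phi,\phi'\in\Phi_i\}\supseteq\Phi_i ,$$
and file the hyperplane $\psi=\psi'$ for all $\psi,\psi'\in\Psi_i$ with nonconstant difference. This changes only sets of lower index. Let $n=\max(2,|\Psi_1|,\dots,|\Psi_d|)$.

An *$i$-cell* is a chamber in $\mathbb R^i$ of the hyperplanes filed in $\Phi_1,\dots,\Phi_i$. The only $0$-cell is a point. The policy is constant on each $d$-cell. Over an $(i-1)$-cell, the anchors in $\Psi_i$ have a fixed strict order, and the graphs of $\Phi_i$ divide the cylinder into $i$-cells. We call these *bands* and number them $0,\dots,|\Phi_i|$ from below.

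*Step 2 (Form the tests).* Let
$$g_i(x)=\sum_{\phi\in\Phi_i}\big(\sinh(x_i-\phi(x))\big)^{-(2n+1)}.$$
A state is *generic* if it lies on the graph of no anchor and all the $g_i$ are nonzero there. Between its poles, $g_i$ is strictly decreasing in $x_i$, so the nongeneric states form a null set.

*Step 3 (Form the weights).* Fix $s\in\{\pm1\}^d$. Over an $(i-1)$-cell, an anchor $\psi\in\Psi_i$ *selects* the band that contains the points just above its graph if $s_i=1$, and just below its graph if $s_i=-1$.

A tuple $\boldsymbol\psi\in\Psi_1\times\dots\times\Psi_d$ thus selects successively a $1$-cell, a $2$-cell, and finally a $d$-cell. Let $j_1,\dots,j_d\in\{0,\dots,n\}$ be their band numbers, which depend only on $s$ and $\boldsymbol\psi$. With $E_i=dn(n+1)^{d-i}$ for $0\le i\le d$, define
$$w_{s,\boldsymbol\psi}(x)=\prod_{i=1}^d 4^{\,s_ij_iE_i}\big(\sinh(x_i-\psi_i(x))\big)^{-2E_{i-1}}.\tag{2}$$
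Let $q_{s,a}$ be the sum of $w_{s,\boldsymbol\psi}$ over the tuples whose selected $d$-cell has action $a$.

We establish correctness with two lemmas. Both use the inequality $\sinh 2u\ge2\sinh u$ for $u\ge0$.

**Lemma 4.** Let $x$ be generic and $s_i=\operatorname{sgn}g_i(x)$. Over the $(i-1)$-cell of $x$, let $j^*$ be the number of the band containing $(x_1,\dots,x_i)$, and let $\psi^*\in\Psi_i$ minimize $|x_i-\psi(x)|$. Then $\psi^*$ selects band $j^*$. Moreover, every anchor $\psi$ that selects a band $j$ with $s_ij>s_ij^*$ satisfies
$$|x_i-\psi(x)|\ge2\,|x_i-\psi^*(x)| .$$

*Proof.* By symmetry, assume $s_i=1$. All functions are evaluated at $x$. Since $g_i>0$, some member of $\Phi_i$ lies below $x_i$. Let $\phi^-$ be the largest such member, so that $\psi^*\ge\phi^-$. If no member lies above $x_i$, then $j^*$ is the top band and both claims follow.

Otherwise, let $\phi^+$ be the smallest member above $x_i$. If $x_i-\phi^-\ge2(\phi^+-x_i)$, each positive summand of $g_i$ is at most $2^{-(2n+1)}$ times the magnitude of the negative summand for $\phi^+$. There are at most $n$ positive summands, so $g_i<0$, a contradiction. Hence
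$$t:=\frac{x_i-\phi^-}{\phi^+-\phi^-}\in(0,2/3).$$
On this interval, $\min(t,|t-\frac12|)\le(1-t)/2$. Both $\phi^-$ and $(\phi^-+\phi^+)/2$ are anchors, so $|x_i-\psi^*|\le(\phi^+-x_i)/2$. In particular, $\phi^-\le\psi^*<\phi^+$, which is the first claim. An anchor that selects a higher band is at least $\phi^+$, which gives the second. ∎

**Lemma 5.** Let $x$ be generic and $s=(\operatorname{sgn}g_i(x))_i$. Then $f_{\mathcal N}(x)$ is the unique maximizer of $q_{s,a}(x)$.

*Proof.* Choose a nearest anchor $\psi_i^*$ at each level. By Lemma 4 and induction on $i$, the tuple $\boldsymbol\psi^*$ selects the cells containing $x$. Denote its band numbers by $j_i^*$.

Let $\boldsymbol\psi$ select a different $d$-cell, and let $i$ be the first level with $j_i\ne j_i^*$. We bound the ratio of each factor in (2) for $\boldsymbol\psi$ to the corresponding factor for $\boldsymbol\psi^*$.

- At a level $l<i$, the ratio is at most $1$, since $j_l=j_l^*$ and $\psi_l^*$ is nearest.
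- At a level $l>i$, it is at most $4^{nE_l}$, again since $\psi_l^*$ is nearest.
- At level $i$, it is at most $4^{-E_i}$ if $s_ij_i<s_ij_i^*$. If $s_ij_i>s_ij_i^*$, Lemma 4 bounds it by $4^{nE_i}4^{-E_{i-1}}=4^{-E_i}$.

Since $E_i-n\sum_{l>i}E_l=E_d=dn$, we obtain
$$w_{s,\boldsymbol\psi}(x)\le4^{-dn}\,w_{s,\boldsymbol\psi^*}(x).$$
There are at most $n^d<4^{dn}$ tuples, and all weights are positive. The tuple $\boldsymbol\psi^*$ therefore outweighs all the tuples with a wrong action combined. ∎

**Theorem IV.2.** Every controller with $d$ inputs is reproduced on $\mathbb R^d$ by an SDT with $2^d$ labels per action. Outside a null set, the maximizing label is unique.

*Proof.* Apply (1) with $r=d$. By Lemmas 3 and 5, at every generic state the scores $p^{(0)}_{s,a}$ have a unique maximizer, whose action is $f_{\mathcal N}(x)$. These scores are polynomials in the functions $1/\sinh(x_i-\psi)$. Multiply them all by a sufficiently large even power of $\prod_i\prod_{\psi\in\Psi_i}\sinh(x_i-\psi)$. This preserves the maximizer at generic states and turns the scores into sums of terms. Lemma 2 supplies the tree. ∎

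### D. Transformation Complexity

**Theorem IV.3.** The SDT in Theorem IV.2 can be chosen with $(kR)^{2^{O(d)}}$ leaves. For fixed input dimension and depth, this is polynomial in the width of the NN and in the number of actions.

*Proof.* Each round of Step 1 takes $u$ filed hyperplanes to at most $u+u^4$, so $n\le(kR)^{2^{O(d)}}$. By (1), each score is a polynomial of degree less than $2^{d+1}$ in the weights and the summands of the tests. There are at most $2^dn^d+dn$ of these quantities, so the scores have $T\le k\,n^{2^{O(d)}}$ monomials in total.

In each monomial, every exponent of $1/\sinh(x_i-\psi)$ is at most $2^{d+2}E_0$. This even power therefore clears the denominators and leaves $D\le n^{O(d)}$ factors per term. The bound follows from Lemma 2. ∎

## V. Limits of Soft Representations

The lower bounds in this section use only that the scores are real analytic. They apply equally to polynomial classifiers, Gaussian kernel machines, and networks with analytic activations.

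### A. One Label per Action

**Theorem V.1.** A two-action controller is reproduced by an SDT with one label per action if and only if, outside a null set, its action is given by the sign of a product of affine functions. For a product of $m$ functions, $O(m^3)$ leaves suffice.

*Proof.* For sufficiency, apply Lemma 2 to the scores $\prod_{j=1}^m\sinh h_j$ and $0$.

For necessity, let $F=P_1-P_2$. If $F\equiv0$, the policy is almost everywhere constant. Otherwise, for each hyperplane $\{h=0\}$ in $\mathcal H$, write $F=h^{\nu}F_h$, where $F_h$ is analytic and does not vanish identically on the hyperplane. Let $G$ be the product of those $h$ for which $\nu$ is odd.

The sign of $FG$ is almost everywhere constant on each chamber. If two chambers share a facet in $\{h=0\}$, choose a point in its relative interior at which $F_h\neq0$. Near that point, $FG$ does not change sign. Any two chambers are joined by a sequence of such adjacencies, so $FG$ has one sign almost everywhere. ∎

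Averaging can thus also save exponentially. The policy $\operatorname{sgn}(x_1\cdots x_d)$ needs only $O(d^3)$ leaves. A thresholded tree needs $2^d$, because each leaf has a convex domain whose interior can meet only one orthant.

### B. An Exponential Lower Bound on the Number of Labels

Let $r=d-1\ge1$, and write the state as $(z,t)\in X_0=(-1,1)^r\times(0,1)$. Consider pairwise distinct analytic scores $p_\lambda$ on $X_0$ for two actions. Put $\kappa(\lambda)=1$ if $\lambda$ has action 1, and $\kappa(\lambda)=-1$ otherwise. Near the segment $z=0$, expand
$$p_\lambda(z,t)=\sum_{\alpha\in\mathbb N^r}c_{\lambda,\alpha}(t)z^\alpha ,$$
where the coefficients are analytic on $(0,1)$. Fix positive, rationally independent numbers $\nu_1,\dots,\nu_r$, and order the exponents by $\nu\cdot\alpha$.

We arrange the labels in a rooted tree of *clusters*, with root $\Lambda$. For a cluster $A$ with at least two labels, let $\alpha(A)$ be the first exponent at which the coefficient functions of its labels are not all identical. The children of $A$ are the classes of labels that share this coefficient function. We denote the function of a child $B$ by $c_B$. There are at least two children, and the tree does not depend on $t$.

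Call $t$ *regular* if $c_B(t)\ne c_{B'}(t)$ for all distinct siblings $B,B'$. Only a discrete set of values is not regular. For regular $t$ and $\epsilon\in\{\pm1\}^r$, consider the curve
$$z_i=\epsilon_i\tau^{\nu_i},\qquad\tau\downarrow0.\tag{3}$$
If $\lambda$ and $\lambda'$ lie in distinct children $B$ and $B'$ of $A$, then along this curve
$$p_\lambda-p_{\lambda'}=\epsilon^{\alpha(A)}\big(c_B(t)-c_{B'}(t)\big)\,\tau^{\nu\cdot\alpha(A)}(1+o(1)).$$
Hence, for small $\tau$, each cluster $A$ has a unique best label $W_A(t,\epsilon)$. It equals $W_B(t,\epsilon)$ for the child $B$ that maximizes $\epsilon^{\alpha(A)}c_B(t)$.

Let $\Gamma$ be a subgroup of $\{\pm1\}^r$. Define $\mathcal X(A,\Gamma)$ as the set of characters $\chi:\Gamma\to\{\pm1\}$ for which some regular $t$ and some $\epsilon$ satisfy
$$\kappa\big(W_A(t,\epsilon\eta)\big)=\chi(\eta)\qquad\text{for all }\eta\in\Gamma .$$

**Lemma 6.** For every cluster $A$ and subgroup $\Gamma$, the number of labels in $A$ with action 1 is at least $|\mathcal X(A,\Gamma)|$.

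*Proof.* We use induction on $|A|$. A single label realizes only the trivial character, and only if it has action 1. For larger $A$, consider the character $\theta(\eta)=\eta^{\alpha(A)}$ of $\Gamma$.

If $\theta$ is trivial, all the points of a coset $\epsilon\Gamma$ lead to the same child. Then $\mathcal X(A,\Gamma)\subseteq\bigcup_B\mathcal X(B,\Gamma)$, and the claim follows.

Otherwise, $\Gamma_0=\ker\theta$ has index two. Let $\chi\in\mathcal X(A,\Gamma)$, with witness $(t,\epsilon)$. The two cosets of $\Gamma_0$ in $\epsilon\Gamma$ lead to distinct children $B$ and $B'$, which respectively maximize and minimize $\epsilon^{\alpha(A)}c_B(t)$. The restriction $\chi|_{\Gamma_0}$ belongs to $\mathcal X(B,\Gamma_0)$. If $\chi\ne\theta$, there is an $\eta_1\in\Gamma\setminus\Gamma_0$ with $\chi(\eta_1)=1$. The witness $(t,\epsilon\eta_1)$ then places $\chi|_{\Gamma_0}$ in $\mathcal X(B',\Gamma_0)$ as well.

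Each character of $\Gamma_0$ has two extensions to $\Gamma$. If one extension belongs to $\mathcal X(A,\Gamma)$, the character is realized in at least one child. If both do, one of them differs from $\theta$, so the character is realized in at least two children. Therefore
$$|\mathcal X(A,\Gamma)|\le\sum_B|\mathcal X(B,\Gamma_0)|,$$
and the induction hypothesis completes the proof. ∎

**Theorem V.2.** For each $d\ge2$, there is a two-action controller with $O(d^2)$ neurons such that any analytic scores reproducing it on $X_0$ have at least $2^{d-1}$ labels for each action.

*Proof.* Set $u_0=\beta_0=t-\frac12$. For $i=1,\dots,r$, let
$$\beta_i=\tfrac12-2|\beta_{i-1}|,\qquad v_i=\max(z_i,\beta_i),\qquad u_i=|u_{i-1}+v_i|-|u_{i-1}-v_i| .$$
A ReLU network with $O(d)$ layers of width $O(d)$ computes the outputs $(y_1,y_2)=(u_r,0)$. Since $u_i$ has the sign of $u_{i-1}v_i$, whenever all $z_i$ and $\beta_i$ are nonzero we have
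$$\operatorname{sgn}u_r=\operatorname{sgn}\beta_0\prod_{i\ge1:\ \beta_i<0}\operatorname{sgn}z_i .\tag{4}$$
The map $\beta\mapsto\frac12-2|\beta|$ sends each open half of $(-\frac12,\frac12)$ onto the whole interval. Hence every sign pattern of $(\beta_0,\dots,\beta_r)$ occurs on an open interval of values of $t$.

Now take analytic scores that reproduce this policy. Outside a null set, the maximizers form one class of identical functions, from which the tie rule selects a fixed member. After deleting the other members, we may assume that the scores are pairwise distinct.

Let $t$ be regular, with all $\beta_i\ne0$. At a point of the curve (3) with small $\tau$, both the maximizing label and the policy are locally constant, so they agree. By (4), as $t$ ranges over values with $\beta_0>0$, the map $\epsilon\mapsto\kappa(W_\Lambda(t,\epsilon))$ ranges over all $2^r$ characters of $\{\pm1\}^r$. Lemma 6 gives $2^r$ labels with action 1. Exchanging the actions and taking $\beta_0<0$ gives $2^r$ labels with action 2. ∎

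Path probabilities are themselves analytic scores. This controller therefore also requires $2^d$ leaves under the leaf readout.

### C. Agreement at Every State

**Theorem V.3.** For each $k\ge2$, there is a controller with two inputs and $k$ actions such that analytic scores agreeing with it at every state have at least $k-1$ labels for action $k$.

*Proof.* Let $y_k=x_2$ and, for $a<k$, let
$$y_a=-\max(a-x_1,0)-\max(x_1-a-1,0).$$
On the strip $a<x_1<a+1$, the action is $k$ when $x_2>0$ and $a$ when $x_2\le0$.

Group the labels by the restrictions of their scores to the axis $x_2=0$. In strip $a$, choose a point of the axis at which distinct groups take distinct values. The maximizers there form one group $G_a$, from which the tie rule selects action $a$. The groups $G_1,\dots,G_{k-1}$ are therefore distinct, and hence disjoint. By continuity, the maximizers just above the chosen point also lie in $G_a$. Each $G_a$ thus contains a label with action $k$. ∎

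## VI. Case Studies

We now save one test, and so attain the lower bound, for two classes of controllers. In both cases, regions with equal test signs touch only at isolated points.

Let $K_1,\dots,K_k\subset\mathbb R^d$ be compact, and suppose that the set $V$ of points lying in at least two of them is finite. A *separator* at $v\in V$ is a smooth $\mathbb R^k$-valued map $F$ defined near $v$ such that, for some $c>0$ and integer $N\geq1$,
$$F_a(x)-F_b(x)\ge c|x-v|^N\qquad\text{for all }a\ne b\text{ and all }x\in K_a\text{ near }v .$$
For example, suppose that only $K_a$ and $K_b$ contain $v$, and that locally they lie in $v+C$ and $v-C$ for a pointed closed convex cone $C$. Choose a linear function $\xi$ with $\xi(u)\ge|u|$ on $C$. Then
$$F(x)=\xi(x-v)(e_a-e_b)\tag{5}$$
is a separator.

**Lemma 7.** If every $v\in V$ has a separator, there are polynomials $q_1,\dots,q_k$ with $q_a>q_b$ on $K_a\setminus V$ for all $a\ne b$.

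*Proof.* Let $\delta(x)=\min(1,\operatorname{dist}(x,V))$. Use the separators near $V$, and the constant map $e_a$ near each point of $K_a\setminus V$. A finite smooth partition of unity combines these into a smooth map $F$ on $\mathbb R^d$ with $F_a-F_b\ge c\delta^N$ on $K_a$, for common constants $c$ and $N$.

Approximate $F$ by a polynomial map in the $C^N$ norm on a ball containing all the $K_a$. Correct the approximation by Hermite interpolation, so that its derivatives of order less than $N$ agree with those of $F$ on $V$. The correction tends to zero with the approximation error. By Taylor's theorem, we can thus ensure $|q_a-F_a|\le c\delta^N/3$ on the ball. ∎

### A. Axis-Parallel Policies

Call a policy *axis-parallel* if it is constant on each open box of a finite coordinate grid. Lookup tables and ordinary decision trees have this property, as does the controller in Theorem V.2.

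**Theorem VI.1.** Every axis-parallel policy on $\mathbb R^d$ is reproduced by an SDT with $2^{d-1}$ labels per action. This number is optimal.

*Proof.* Let $\gamma_i=\prod_c\sinh(x_i-c)$, where $c$ ranges over the grid values of coordinate $i$. Use the $d-1$ tests $\gamma_1\gamma_2,\dots,\gamma_1\gamma_d$. The coordinates $\sigma(x_i)$ turn the grid into a grid on $(0,1)^d$. Fix a sign vector $s$, and let $K_a\subseteq[0,1]^d$ be the union of the closed boxes with test signs $s$ and action $a$.

Index the boxes by integer vectors. For two boxes with equal test signs, the $d$ index differences all have the same parity. If the boxes are distinct and their closures meet, every difference is therefore $\pm1$. The boxes then occupy opposite orthants at a single vertex, which lies in no third box with these signs. Thus (5) applies, and Lemma 7 yields $q_{s,a}$ as polynomials in the $\sigma(x_i)$.

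Lemmas 3 and 2 give the tree. Optimality follows from Theorem V.2 for $d\ge2$ and is trivial for $d=1$. ∎

### B. Planar Controllers

**Theorem VI.2.** On a bounded set $X\subset\mathbb R^2$, every controller is reproduced by an SDT with two labels per action. This number is optimal.

*Proof.* At each vertex of $\mathcal H$ where an even number of lines, at least four, meet, add one new line that avoids all other vertices. Doing so one vertex at a time leaves every vertex with multiplicity two or odd. Use the single test $g=\prod\sinh h$, where the product is over all the lines $\{h=0\}$.

Fix a sign $s$. Let $K_a$ be the union of the closed chambers with sign $s$ and action $a$, intersected with a closed disk containing $X$. Chambers of equal sign share no edge, so $V$ consists of vertices. At a vertex of multiplicity two, (5) applies.

Consider a vertex of odd multiplicity, placed at the origin of $\mathbb C=\mathbb R^2$. The sectors of sign $s$ cut disjoint closed arcs from the unit circle. Opposite sectors have opposite signs, so the images of these arcs under $u\mapsto u^2$ tile the circle. Group the image arcs by action. At a point where the action changes, (5) is a separator if we take $\xi$ to be the tangent coordinate.

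Lemma 7 gives polynomials for the image arcs. After composition with $u\mapsto u^2$, they are even, so on the circle they agree with homogeneous polynomials $A_a$ of a common degree $2D$, which may be taken as large as we wish. On an original arc with action $a$, we have $A_a-A_b\ge0$ for $b\ne a$. The inequality is strict except possibly at finitely many pairs of endpoints $u,-u$ that belong to arcs with different actions $a,a'$.

For large $D$, interpolation gives a homogeneous polynomial map $B$ of degree $2D+1$ with $B(u)=e_a-e_{a'}$ for each such pair. Then $B(-u)=e_{a'}-e_a$. Put $F=A+B$. For $u$ on an arc with action $a$ and $\rho>0$,
$$(F_a-F_b)(\rho u)=\rho^{2D}\big[(A_a-A_b)(u)+\rho\,(B_a-B_b)(u)\big].$$
Near the exceptional endpoints, the bracket is at least $\rho/2$. On the rest of the arcs, it is bounded below by a positive constant for small $\rho$. Hence $F$ is a separator with $N=2D+1$.

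The existence of separators is preserved by the diffeomorphism $x\mapsto(\sigma(x_1),\sigma(x_2))$. Lemma 7 therefore yields $q_{s,a}$ as polynomials in these two sigmoids, and Lemmas 3 and 2 give the tree. Optimality follows from Theorem V.2 with $d=2$. ∎

For the benchmarks in [1], two labels per action thus suffice for every MountainCar controller. By Theorem IV.2, eight suffice for the three-dimensional CarRacing state and sixteen for CartPole, whatever the size of the network.

## VII. Conclusion

Exact representation of a ReLU controller does not require thresholded gates. The most probable leaf can match the controller at every state. Averaging can match it outside a null set, and the worst-case number of labels per action lies between $2^{d-1}$ and $2^d$.

We have not determined whether $2^{d-1}$ labels always suffice, and the trees in Section VI come with no size bound. All our constructions assume exact real arithmetic, and their score margins may be very small. The trade-off between margin, size, and number of labels remains open.

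## References

[1] K. Chang, N. Dahlin, R. Jain, and P. Nuzzo, "Equivalent and compact representations of neural network controllers with decision trees," arXiv:2304.06049.

[2] N. Frosst and G. Hinton, "Distilling a neural network into a soft decision tree," arXiv:1711.09784.

[3] M. I. Jordan and R. A. Jacobs, "Hierarchical mixtures of experts and the EM algorithm," *Neural Computation*, vol. 6, 1994.

[4] O. İrsoy, O. T. Yıldız, and E. Alpaydın, "Soft decision trees," in *Proc. ICPR*, 2012.

[5] W. Jiang and M. A. Tanner, "Hierarchical mixtures-of-experts for exponential family regression models: Approximation and maximum likelihood estimation," *Ann. Statist.*, vol. 27, 1999.

[6] S. A. Moayyedi and D. Y. Yang, "Interpretable deep reinforcement learning for element-level bridge life-cycle optimization," arXiv:2604.02528.

[7] A. Kumar, "A gap between decision trees and neural networks," arXiv:2601.03919.

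[8] G.-H. Lee and T. S. Jaakkola, "Oblique decision trees from derivatives of ReLU networks," arXiv:1909.13488.

[9] S. P. Panda, B. Genest, and A. Easwaran, "Approximation-free differentiable oblique decision trees," arXiv:2605.07837.

[10] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry*. Springer, 1996.

[11] G. Averkov and L. Bröcker, "Minimal polynomial descriptions of polyhedra and special semialgebraic sets," arXiv:1002.0921.

[12] F. Acquistapace, C. Andradas, and F. Broglia, "Separation of semialgebraic sets," *J. Amer. Math. Soc.*, vol. 12, 1999.

[13] L. Zhang, G. Naitzat, and L.-H. Lim, "Tropical geometry of deep neural networks," in *Proc. ICML*, 2018.

[14] P. Piwek, A. Klukowski, and T. Hu, "Exact count of boundary pieces of ReLU classifiers: Towards the proper complexity measure for classification," arXiv:2306.08805.

[15] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," in *Automata Theory and Formal Languages*, LNCS 33, 1975.

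[16] N. Nisan and A. Wigderson, "Lower bounds on arithmetic circuits via partial derivatives," *Computational Complexity*, vol. 6, 1997.

[17] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.
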